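# Learning Bayesian Networks with Bounded Dissociation Number: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning an optimal Bayesian network whose moralized graph has maximum degree at most 1 after $k$ vertex deletions. Grüttemeier and Komusiewicz [JAIR 2022] solved it in $n^{3k}\cdot k^{O(k)}\cdot|I|^{O(1)}$ time, for $n$ variables and input size $|I|$. We give a short proof of their theorem, with the smaller bound $n^{2k}\cdot|I|^{O(1)}$: after guessing a sequence of $2k$ vertices, one obtains the entire network from a single maximum-weight matching. A variant of the argument shows that the corresponding problem for the skeleton is solvable in polynomial time for constant $k$, which answers a question from the same work.

## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) on a set of $n$ random variables. In Bayesian Network Structure Learning (BNSL), each variable earns a score that depends on its parents, and one seeks a DAG of maximum total score. Since the cost of inference is governed by the treewidth of the moralized graph, it is natural to admit only DAGs whose moralized graph is sparse. This note concerns one measure of sparsity, the *dissociation number*. It is the least number of vertex deletions that leave a graph of maximum degree at most 1.

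**Known Results.** Korhonen and Parviainen (2015) showed that BNSL can be solved in $4^k n^{2k+O(1)}$ time when the moralized graph must have a vertex cover of size $k$. Harviainen and Koivisto (2023) improved this to $3^k n^{k+O(1)}$. Grüttemeier and Komusiewicz (2020, 2022) extended the polynomial-time solvability to moralized graphs with bounded dissociation number. They also showed that this problem is W[2]-hard for the bound $k$.

Their algorithm (2022, Theorem 17 in the arXiv version) rests on the fact that a dissociation set $S$ has at most $2|S|$ ancestors outside $S$. It guesses $S$, these ancestors, and a division of the ancestors into two types. The network is then decomposed into an *attic* and a *basement*, which must satisfy compatibility conditions. The attic is found by enumerating auxiliary graphs and running an exponential-time algorithm for unconstrained BNSL on each. The basement is found by a reduction to weighted matching with three kinds of edges.

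**Our Results.** We show that the matching step can do all of this work (Theorem 5). Each vertex of $S$ has parents in at most one of the components that remain when $S$ is deleted from the moralized graph. We therefore count its score in the weight of that component. Once $S$ is ordered, the components can be optimized separately without creating a cycle. The ancestor bound, the decomposition, the auxiliary graphs, and the exponential-time subroutine all become unnecessary. The only result we import is that a maximum-weight matching can be found in polynomial time, which the original proof also uses.

As a by-product, we treat the constraint on the skeleton (Theorem 6), which Grüttemeier and Komusiewicz (2022) left open. Table 1 compares the bounds.

*Table 1: Running times for dissociation number at most $k$, omitting factors $|I|^{O(1)}$. Here, $\delta_{\mathcal F}\le |I|$ is the largest number of parent sets listed for one vertex.*

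| Constraint on | Grüttemeier and Komusiewicz (2022) | This note |
|---|---|---|
| Moralized graph | $n^{3k}\cdot k^{O(k)}$ | $n^{2k}$ (Thm 5) |
| Skeleton | open | $(n\delta_{\mathcal F})^k$ (Thm 6) |

Several ingredients come from earlier work.

- Guessing $S$ and pairing up other vertices by a matching is due to Grüttemeier and Komusiewicz.
- For vertex covers, Korhonen and Parviainen (2015) guess the outside parents of the cover, and Harviainen and Koivisto (2023) work with an ordered cover.
- It is classical that a fixed ordering makes the choices of parent sets independent; see, for example, Teyssier and Koller (2005).
- Merging orderings that agree on a separator is standard in dynamic programming over tree decompositions.

Our contribution is to combine these so that one matching determines all parent sets, including those of $S$.

## 2. Preliminaries

### 2.1 Notation

An *ordering* is a strict linear order. A directed graph $D=(N,A)$ is a DAG exactly if it has a *topological ordering*, that is, an ordering $\prec$ of $N$ with $u\prec v$ for all $(u,v)\in A$. We write $P^A_v:=\{u\mid (u,v)\in A\}$ for the set of *parents* of $v$, and we call $P^A_v\cup\{v\}$ the *family* of $v$.

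Two undirected graphs on $N$ are associated with a DAG $D$. In the *skeleton* $\mathcal S(D)$, two vertices are adjacent if an arc joins them. In the *moralized graph* $\mathcal M(D)$, two distinct vertices are adjacent if some family contains both. A *dissociation set* of an undirected graph $G$ is a vertex set $S$ such that every connected component of $G-S$ has at most two vertices.

### 2.2 Bayesian Network Structure Learning

**Problem Definitions.** We keep the problem names of Grüttemeier and Komusiewicz, in which $\Pi_1$ stands for the graphs of maximum degree at most 1.

> **$(\Pi_1+v)$-Moral BNSL**
>
> **Input:** A set $N$ of $n\ge1$ vertices, a collection $\mathcal F$ of local scores $f_v\colon 2^{N\setminus\{v\}}\to\mathbb N_0$ for $v\in N$, and $t,k\in\mathbb N_0$.
>
> **Question:** Is there a DAG $D=(N,A)$ with *score* $\sum_{v\in N}f_v(P^A_v)\ge t$ such that $\mathcal M(D)$ has a dissociation set of size at most $k$?

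Such a DAG is a *solution*. Replacing $\mathcal M(D)$ by $\mathcal S(D)$ gives **$(\Pi_1+v)$-Skeleton BNSL**.

**Input Representation.** For each vertex $v$, the input lists the empty set and all sets $P$ with $f_v(P)>0$, together with their scores. We denote this list by $\mathcal P_{\mathcal F}(v)$, the maximum length of a list by $\delta_{\mathcal F}$, and the size of an instance $I$ by $|I|$.

**Basic Observations.** Any $n-1$ vertices form a dissociation set, and so does any superset of a dissociation set. Hence, we assume $k<n$ and ask for a dissociation set of size exactly $k$.

For an ordering $\prec$ of a set $X\subseteq N$ and a vertex $v\in X$, let

$$\widehat f_v(\prec):=\max\bigl\{f_v(P)\;\big|\;P\subseteq\{u\in X\mid u\prec v\}\bigr\}.$$

One pass through $\mathcal P_{\mathcal F}(v)$ finds this value and a set attaining it, because unlisted sets have score $0\le f_v(\emptyset)$.

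### 2.3 Weighted Matching

We use the following theorem of Edmonds (1965; see also Schrijver, 2003, Chapter 26): *in a graph with integer edge weights given in binary, a matching of maximum total weight can be computed in polynomial time.*

A *block* is a set with one or two elements. A *block partition* of a set is a partition into blocks.

**Proposition 1.** *Given a set $R$ and an integer weight $\omega(B)$ for every block $B\subseteq R$, a block partition of $R$ of maximum total weight can be computed in polynomial time.*

*Proof.* In the complete graph on $R$, give the edge $\{u,v\}$ the weight $\omega(\{u,v\})-\omega(\{u\})-\omega(\{v\})$. Keeping only the two-element blocks is a bijection from block partitions to matchings. It lowers the total weight by the constant $\sum_{v\in R}\omega(\{v\})$. $\square$

## 3. BNSL with Bounded Dissociation Number in the Moralized Graph

If $S$ is a dissociation set of $\mathcal M(D)$, then the components of $\mathcal M(D)-S$ form a block partition of $N\setminus S$. In Section 3.1, we express the optimal score as a sum of weights of these blocks. In Section 3.2, we read off the algorithm.

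### 3.1 Frames and Block Weights

Intuitively, each vertex $v$ points to a vertex $a(v)$ outside $S$. Whichever block $B$ contains $a(v)$ collects the score of $v$, and $v$ chooses its parents from $S\cup B$.

**Definition 2.** A *frame* $(S,<,a)$ consists of a set $S\subseteq N$ of size $k$, an ordering $<$ of $S$, and a map $a\colon N\to N\setminus S$ with $a(v)=v$ for all $v\notin S$. A *local ordering* for a block $B\subseteq N\setminus S$ is an ordering of $S\cup B$ that extends $<$. The *weight* of $B$ is

$$\omega(B):=\max_{\prec}\ \sum_{v\in a^{-1}(B)}\widehat f_v(\prec),$$

where $\prec$ ranges over the local orderings for $B$.

Local orderings for disjoint blocks never conflict.

**Lemma 3.** *Let $<$ be an ordering of $S\subseteq N$, let $\mathcal B$ be a block partition of $N\setminus S$, and let $\prec_B$ be a local ordering for each $B\in\mathcal B$. Then, some ordering of $N$ extends all $\prec_B$.*

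*Proof.* Write down $S$ in the order $<$. This leaves $|S|+1$ gaps, counting both ends. Process the blocks one after another, and insert the vertices of each block $B$ into the gaps that $\prec_B$ prescribes. If two vertices of $B$ fall into the same gap, order them by $\prec_B$. Later insertions do not change the relative order of $S\cup B$. $\square$

**Lemma 4.** *An instance of $(\Pi_1+v)$-Moral BNSL has a solution if and only if there are a frame $(S,<,a)$ and a block partition $\mathcal B$ of $N\setminus S$ with $\sum_{B\in\mathcal B}\omega(B)\ge t$.*

*Proof.* In both directions, we use that the sets $a^{-1}(B)$ with $B\in\mathcal B$ partition $N$.

$(\Rightarrow)$ Let $D=(N,A)$ be a solution with topological ordering $\prec$, and let $S$ be a dissociation set of $\mathcal M(D)$ of size $k$. Let $<$ be the restriction of $\prec$ to $S$, and let $\mathcal B$ consist of the components of $\mathcal M(D)-S$. For $v\notin S$, set $a(v):=v$. For $v\in S$, let $a(v)$ be a parent of $v$ outside $S$ if there is one, and any vertex outside $S$ otherwise.

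Let $B\in\mathcal B$ and $v\in a^{-1}(B)$. The family of $v$ is a clique in $\mathcal M(D)$. By the choice of $a(v)$, this clique lies inside $S$ or contains $a(v)\in B$. In both cases, it lies inside $S\cup B$. Hence, the restriction $\prec_B$ of $\prec$ to $S\cup B$ is a local ordering with $\widehat f_v(\prec_B)\ge f_v(P^A_v)$. Summing up gives

$$\sum_{B\in\mathcal B}\omega(B)\ \ge\ \sum_{B\in\mathcal B}\ \sum_{v\in a^{-1}(B)}f_v(P^A_v)\ \ge\ t.$$

$(\Leftarrow)$ For each $B\in\mathcal B$, choose a local ordering $\prec_B$ that attains $\omega(B)$, and give each $v\in a^{-1}(B)$ a parent set that attains $\widehat f_v(\prec_B)$. This defines a directed graph $D$ on $N$ with score $\sum_{B\in\mathcal B}\omega(B)\ge t$.

Every arc points forward in some $\prec_B$, so $D$ is a DAG by Lemma 3. Every family lies inside some $S\cup B$, so every edge of $\mathcal M(D)-S$ lies inside a block of $\mathcal B$. Thus, $S$ is a dissociation set of $\mathcal M(D)$. $\square$

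### 3.2 An XP-time Algorithm

**Theorem 5.** *$(\Pi_1+v)$-Moral BNSL is solvable in $n^{2k}\cdot|I|^{O(1)}$ time. An optimal network can be constructed within the same bound.*

*Proof.* *Algorithm.* For every frame $(S,<,a)$, compute the weights of all blocks, and apply Proposition 1 to $N\setminus S$. Answer *yes* exactly if one of the resulting block partitions has weight at least $t$.

*Running Time.* A frame is determined by the vertices $s_1<\dots<s_k$ of $S$ and their images $a(s_1),\dots,a(s_k)$, so there are at most $n^{2k}$ frames. Each frame has at most $n^2$ blocks, and each block has at most $(k+1)(k+2)=O(n^2)$ local orderings. Hence, one frame is processed in $|I|^{O(1)}$ time.

*Correctness.* The answer is correct by Lemma 4. Since that lemma holds for every $t$, the largest weight found is the optimal score. The second half of its proof builds a network with this score in polynomial time. $\square$

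The use of weighted matching is inherent in the problem. Given a graph with nonnegative integer edge weights, let $f_v(\{u\})$ be the weight of the edge $\{u,v\}$, and let all other local scores be 0. For $k=0$, the optimal score is then the maximum weight of a matching.

## 4. BNSL with Bounded Dissociation Number in the Skeleton

When only the skeleton is constrained, a vertex of $S$ may have parents in many blocks. We therefore guess the parent sets of $S$ in place of the map $a$.

**Theorem 6.** *$(\Pi_1+v)$-Skeleton BNSL is solvable in $(n\delta_{\mathcal F})^k\cdot|I|^{O(1)}$ time.*

*Proof.* *Algorithm.* Try every set $S\subseteq N$ of size $k$, every ordering $<$ of $S$, and every choice of sets $P_s\in\mathcal P_{\mathcal F}(s)$ for $s\in S$ such that $u<s$ for all $u\in P_s\cap S$.

Call a local ordering $\prec$ for a block $B\subseteq N\setminus S$ *admissible* if $u\prec s$ for all $s\in S$ and $u\in P_s\cap B$. One exists, since $B$ may be placed before $S$. Let $\omega'(B)$ be the maximum of $\sum_{v\in B}\widehat f_v(\prec)$ over the admissible local orderings. Compute a block partition $\mathcal B$ of $N\setminus S$ of maximum $\omega'$-weight by Proposition 1. Answer *yes* exactly if, for some choice,

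$$\sum_{s\in S}f_s(P_s)+\sum_{B\in\mathcal B}\omega'(B)\ \ge\ t.\tag{1}$$

*Running Time.* There are at most $n^k\delta_{\mathcal F}^{\,k}$ choices. As in Theorem 5, each takes $|I|^{O(1)}$ time.

*Correctness.* We show that a solution exists if and only if (1) holds for some choice and some block partition.

$(\Rightarrow)$ Let $D=(N,A)$ be a solution. Replacing an unlisted parent set by $\emptyset$ only deletes arcs and does not lower the score, so we may assume that all parent sets are listed. Take a topological ordering $\prec$ of $D$ and a dissociation set $S$ of $\mathcal S(D)$ of size $k$. Let $<$ be the restriction of $\prec$ to $S$, let $P_s:=P^A_s$, and let $\mathcal B$ consist of the components of $\mathcal S(D)-S$.

For $B\in\mathcal B$, the restriction of $\prec$ to $S\cup B$ is admissible, and every $v\in B$ has all its parents in $S\cup B$. Hence, $\omega'(B)\ge\sum_{v\in B}f_v(P^A_v)$, and (1) follows.

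$(\Leftarrow)$ Give each $s\in S$ the parent set $P_s$. For each $B\in\mathcal B$, choose an admissible $\prec_B$ that attains $\omega'(B)$, and give each $v\in B$ a parent set that attains $\widehat f_v(\prec_B)$. By (1), the resulting directed graph $D$ has score at least $t$.

Consider the ordering of $N$ from Lemma 3. Arcs into a block point forward by construction. Arcs within $S$ point forward by the condition on the sets $P_s$, and arcs from a block into $S$ do so by admissibility. Thus, $D$ is a DAG. Finally, every arc with both ends outside $S$ lies inside a block of $\mathcal B$, so $S$ is a dissociation set of $\mathcal S(D)$. $\square$

## 5. Conclusion

Under a bound on the dissociation number of the moralized graph or the skeleton, BNSL reduces to weighted matching once the deleted vertices are ordered and one further guess is made for each of them. By the W[2]-hardness results of Grüttemeier and Komusiewicz (2022), neither problem has an $f(k)\cdot|I|^{O(1)}$-time algorithm unless $\mathrm{FPT}=\mathrm{W}[2]$.

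The exponent in Theorem 5 may still be improvable. Can the enumeration of the map $a$ be avoided, so that $(\Pi_1+v)$-Moral BNSL is solved in $f(k)\cdot n^k\cdot|I|^{O(1)}$ time, as in the vertex cover case?
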